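\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\title{\bf Relationship between MP and DPP at Infinite Risk Aversion:
Worst-Case Control of Diffusions with Directionally Removable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We let the risk-sensitive parameter $\mu$ tend to infinity while the noise stays fixed. The limit problem is to minimize the essential supremum of the cost of a controlled diffusion. We assume bounded Lipschitz data and a compact, possibly nonconvex, control domain. We also assume that the noise in any one direction can be removed by a proportionally small change of the control that does not raise the running cost. We prove that the value functions converge at the rate $\mu^{-1/3}$, which is optimal. For data with uniformly continuous first derivatives, we prove a maximum principle for every optimal control of the limit problem, with an integrable multiplier and an adjoint process in the Hardy space $H^1$. Any subgradient of the value function at the initial state can be prescribed as the initial adjoint, so the principle is nontrivial whenever there is a nonzero one. While the multiplier is positive, the Hamiltonian and the adjoint process give a generalized gradient of the value function along the optimal trajectory. The principle can fail if ``proportionally small'' is weakened to a H\"older bound of any exponent below one.

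\section{Introduction}

The \emph{maximum principle} (MP) describes an optimal control through adjoint processes, and the \emph{dynamic programming principle} (DPP) describes it through the value function. For nonsmooth value functions, the two were connected by Clarke and Vinter \cite{CV87,V88} in deterministic control, and by Zhou \cite{Z91} (see also \cite{YZ99}) and Nie et al.\ \cite{NSW17} in stochastic control. Dong and Shi \cite{DS26} recently did so for the system
\begin{equation}\label{state}
dX(s)=b(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s),\qquad X(t)=x,
\end{equation}
with the risk-sensitive cost
\begin{equation}\label{Jmu}
J_\mu(t,x;u)=\mu^{-1}\log\E\exp\Big\{\mu\int_t^Tf(s,X(s),u(s))ds+\mu h(X(T))\Big\}.
\end{equation}
Maximum principles covering such costs are due to Lim and Zhou \cite{LZ05}, to Hu et al.\ \cite{HJX22} and, for unbounded terminal costs, to Hu et al.\ \cite{HLW26}. In all these works $\mu$ is finite.

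The limit $\mu\to0$ is the risk-neutral problem. The opposite limit links risk sensitivity with robust control. It is usually taken with the noise scaled by $\mu^{-1/2}$, and then leads to a deterministic differential game \cite{W90,J92}. We keep the noise fixed. Then $J_\mu$ increases to the worst-case cost
\begin{equation}\label{Jinf}
J(t,x;u)=\esssup\Big\{\int_t^Tf(s,X(s),u(s))ds+h(X(T))\Big\}.
\end{equation}
For $f=0$ this is the level set form of the \emph{stochastic target problem}, in which $X(T)$ must lie in $\{h\le y\}$ almost surely.

The DPP for this problem is well developed. Soner and Touzi \cite{ST02,ST03} established it and used it to represent geometric flows. Buckdahn et al.\ \cite{BCQ01} represented mean curvature flow by \eqref{Jinf} through an $L^p$ approximation, which is \eqref{Jmu} after a change of $h$. Bayraktar and Li \cite{BL16} treated target problems by Perron's method.

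Much less is known about the MP. The difficulty is that a multiplier for \eqref{Jinf} lies a priori in $(L^\infty)^*$, so it need not be a random variable and cannot serve as the terminal value of an adjoint equation. The terminal perturbation method \cite{EPQ01,JZ06} avoids this for almost sure terminal constraints by rewriting the state equation as a backward equation. That requires the control to determine the whole diffusion coefficient freely, which is impossible for a compact control domain. Nor can one simply let $\mu\to\infty$ in \cite{DS26}. The estimates there depend on $\mu$, and a minimizer of $J$ need not minimize any $J_\mu$. We know of no earlier MP for \eqref{Jinf} with a compact control domain in the diffusion, and of no earlier sharp rate for the limit.

We work with bounded Lipschitz data and one structural condition, Assumption 2 below. It requires that $\sigma^\top\nu$ can be made zero, for any unit vector $\nu$, by moving the control at most $L|\sigma^\top\nu|$ and without raising $f$. It holds for the control model of mean curvature flow. Write $V_\mu$ and $V$ for the value functions of \eqref{Jmu} and \eqref{Jinf}. We obtain three results.

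(1) We have $0\le V-V_\mu\le C\mu^{-1/3}$. The exponent is optimal, even for smooth data.

(2) If the data have uniformly continuous first derivatives, every optimal control of \eqref{Jinf} satisfies an MP. Its multiplier $M$ is a nonnegative supermartingale and its adjoint process $p$ lies in $H^1$. Any element of $D_x^{1,-}V(t,x)$ can be prescribed as $p(t)$. Along the optimal trajectory,
\begin{equation}\label{introrel}
\bar\sigma(s)^\top p(s)=0,\qquad (-\bar G(s),p(s))\in M(s)\,\partial V(s,\bar X(s))\quad\text{on }\{M(s)>0\},
\end{equation}
where $\bar G$ is the generalized Hamiltonian. No second-order adjoint equation is used. The principle is nontrivial when $p(t)\neq0$.

(3) The conclusion of (2) can fail if $L|\sigma^\top\nu|$ is replaced by $L|\sigma^\top\nu|^\gamma$, for any $\gamma<1$.

Both (1) and (2) come from one estimate, Lemma \ref{tube}. It implies that a process solving \eqref{state} up to an error of size $\delta$ in $BMO$ cannot have a worst-case cost below $V-C\delta$, although its accumulated error may be unbounded. By duality, approximate adjoint processes are then bounded in $H^1$, where a compactness theorem of Delbaen and Schachermayer \cite{DS99} applies.

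Several ideas are borrowed. That a rank condition turns $L^1$ bounds into $H^1$ bounds, or dually that $BMO$ errors can be corrected at bounded cost, comes from harmonic analysis \cite{J77,U82}. We use Perron's method as in \cite{BL16}, a Filippov iteration as in \cite{DF94}, and a smoothing argument close to Krylov's shaking of coefficients \cite{K00}. The second relation in \eqref{introrel} is obtained by adding artificial variations that are paid for through the value function, as in \cite{CV87,V88}.

Section 2 sets up the problem. Section 3 gives the convergence rate, the DPP and the adjoint equation. Section 4 states the MP and its relation to $V$. Section 5 contains three examples and Section 6 lists what remains open. The proofs of the theorems are in the Appendix.

\emph{Notations.} Vectors and matrices carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The range and the Moore--Penrose inverse of a matrix $A$ are $\Ran A$ and $A^+$. Open sets, boundaries and local extrema in $(s,x)$ are relative to $[0,T]\times\R^n$. Unless stated otherwise, $C$ is a constant that depends only on $L$ and $T$ and may change from line to line.

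\section{Problem statement and preliminaries}

\subsection{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, and let $\{\F^t_s\}_{s\ge t}$ be the augmented filtration of its increments after time $t$. Let $U\subset\R^m$ be nonempty and compact, and let $\mathcal U[t,T]$ be the set of $U$-valued $\{\F_s^t\}$-progressive processes. The state in \eqref{state} takes values in $\R^n$. We write
\[
c=(f,b,\sigma):[0,T]\times\R^n\times U\to\R\times\R^n\times\R^{n\times d},
\]
and fix a constant $L\ge1$.

\medskip\noindent{\bf Assumption 1.} The functions $c$ and $h$ are uniformly continuous, bounded by $L$, and $L$-Lipschitz in $(x,u)$.

\medskip\noindent{\bf Assumption 2.} For every $(s,x,u)$ and every unit vector $\nu\in\R^n$ there is $u'\in U$ with
\begin{equation}\label{EB}
\sigma(s,x,u')^\top\nu=0,\qquad |u'-u|\le L|\sigma(s,x,u)^\top\nu|,\qquad f(s,x,u')\le f(s,x,u).
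\end{equation}

\noindent{\bf Assumption 3.} The function $c$ extends to $u\in\R^m$, and the derivatives $c_x,c_u,h_x$ exist, are bounded by $L$ and are uniformly continuous.

\medskip
Set $V_\mu(t,x)=\inf_uJ_\mu(t,x;u)$ and $V(t,x)=\inf_uJ(t,x;u)$, with $u$ ranging over $\mathcal U[t,T]$. Clearly $V_\mu\le V$.

\medskip\noindent{\bf Problem (WC).} Given $(t,x)\in[0,T)\times\R^n$, find $\bar u\in\mathcal U[t,T]$ with $J(t,x;\bar u)=V(t,x)$.

\begin{Remark}
Assumption 2 plays the role of the continuity condition on the sets $\{u:\sigma^\top\nu=0\}$ that is customary in the DPP for target problems; compare \cite[Assumption 2.4]{BL16}. The noise has to be removed in only one direction at a time. The last condition in \eqref{EB} is void if $f$ does not depend on $u$. The assumption holds, for instance, if $f=0$, $\sigma=u$ and $U$ is the unit ball of $\R^{n\times d}$. It also holds in Example 5.1 of \cite{DS26}, where $\sigma=u$, $f=u^2$ and $U=\{0,1\}$, and in Example 5.1 below.
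\end{Remark}

\subsection{Generalized gradients and a compactness lemma}

For a function $v(s,x)$, let $D^{1,+}v\subset\R\times\R^n$ be its Fr\'echet superdifferential in both variables, and let $D_x^{1,-}v$ be its Fr\'echet subdifferential in $x$. Put
\begin{equation}\label{gengrad}
\mathcal G_\rho v(s,x)=\bigcup_{|(r,y)-(s,x)|<\rho}D^{1,+}v(r,y),\qquad
\partial v(s,x)=\bigcap_{\rho>0}\overline{\rm co}\,\mathcal G_\rho v(s,x).
\end{equation}
If $0<s<T$ and $v$ is Lipschitz near $(s,x)$, then $\partial v(s,x)$ is Clarke's generalized gradient. We write $\partial_xv(s,x)$ for Clarke's gradient of $v(s,\cdot)$; see \cite{C83}.

Clarke's tangent cone $T_U(u)$ consists of the $v\in\R^m$ such that $\dist(u'+\lambda v,U)/\lambda\to0$ as $\lambda\downarrow0$ and $U\ni u'\to u$. The set $U$ is \emph{regular} if $T_U(u)$ always contains every limit of $(u_j-u)/\lambda_j$ with $u_j\in U$ and $\lambda_j\downarrow0$. Convex sets, finite sets and $C^1$ submanifolds are regular.

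We shall use the following vector form of Koml\'os' theorem.

\begin{mylem}[{\cite[Theorem 1.4]{DS99}}]\label{komlos}
Let $(Y_N)$ be bounded in $L^1$ over a finite measure space, with values in a Hilbert space. Then there are $\tilde Y_N\in{\rm co}\{Y_N,Y_{N+1},\dots\}$ that converge in norm almost everywhere.
\end{mylem}

\section{DPP and the adjoint equation}

Our first theorem identifies Problem (WC) as the limit of the risk-sensitive problems. No relaxation of the controls is needed.

\begin{mythm}\label{rate}
Let Assumptions 1 and 2 hold.

{\rm(i)} For all $\mu\ge1$ we have $0\le V-V_\mu\le C\mu^{-1/3}$ on $[0,T]\times\R^n$.

{\rm(ii)} The function $V$ is continuous, and $C$-Lipschitz in $x$.

{\rm(iii)} For every $u\in\mathcal U[t,T]$ and every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{DPP}
V(t,x)\le\esssup\Big\{\int_t^\tau f(s,X(s),u(s))ds+V(\tau,X(\tau))\Big\}\le J(t,x;u).
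\end{equation}
\end{mythm}

Taking the infimum over $u$ in \eqref{DPP} recovers the DPP of \cite{ST02} in our setting.

Let $\bar u$ be optimal for Problem (WC), with trajectory $\bar X$. A bar on a coefficient or on one of its derivatives means evaluation at $(s,\bar X(s),\bar u(s))$, and $\bar h_x=h_x(\bar X(T))$. By Theorem \ref{rate}, the \emph{slack}
\[
\Delta(s)=V(t,x)-\int_t^s\bar f(r)dr-V(s,\bar X(s))
\]
is continuous and nonnegative. Unlike its analogue for finite $\mu$, it need not vanish, because a worst-case optimal control may behave suboptimally after a favourable history.

Define the Hamiltonian and the generalized Hamiltonian by
\begin{align*}
H(s,x,u,M,p,q)&=Mf(s,x,u)+\langle p,b(s,x,u)\rangle+\langle q,\sigma(s,x,u)\rangle,\\
G(s,x,u,M,p,\Gamma)&=Mf(s,x,u)+\langle p,b(s,x,u)\rangle+\tfrac12\tr\big(\sigma(s,x,u)^\top\Gamma\sigma(s,x,u)\big).
\end{align*}

\begin{mydef}
An \emph{adjoint triple} $(M,p,q)$ consists of a nonnegative right-continuous supermartingale $M$ with $M(t)\le1$, a continuous adapted $\R^n$-valued process $p$, and a progressive $\R^{n\times d}$-valued process $q$, such that
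\[
\E\Big[\sup_{s}|p(s)|+\Big(\int_t^T|q|^2ds\Big)^{1/2}\Big]<\infty
\]
and
\begin{equation}\label{adj}
dp(s)=-H_x(s,\bar X(s),\bar u(s),M(s),p(s),q(s))ds+q(s)dW(s),\qquad p(T)=M(T)\bar h_x.
\end{equation}
\end{mydef}

\begin{Remark}
For finite $\mu$, let $M$ be the density process of the measure tilted by the exponential cost, and let $(p^\mu,q^\mu)$ and $\bar Z$ be the first-order adjoint pair and the martingale integrand of the cost in \cite{DS26}. Then $p=Mp^\mu$ and $q=M(q^\mu+\mu\bar Zp^\mu)$ solve \eqref{adj}. So $M$ plays the role of the density of a least favourable law.
\end{Remark}

\section{Main result}

\begin{mythm}\label{main}
Let Assumptions 1, 2 and 3 hold, and let $\bar u$ be any optimal control for Problem (WC) at $(t,x)$. Let $\mathcal Z$ be either $\{\zeta\}$, for a given $\zeta\in D_x^{1,-}V(t,x)$, or $\partial_xV(t,x)$. Then there is an adjoint triple with
\[
p(t)\in\mathcal Z,\qquad \E\Big(\int_t^T|q|^2ds\Big)^{1/2}\le C,
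\]
that has the following properties. Property {\rm(a)} holds for all $s$, $\PP$-a.s., and {\rm(b)--(e)} hold for a.e.\ $s$, $\PP$-a.s.

{\rm(a)} $M(s)\Delta(s)=0$ and $|p(s)|\le CM(s)$. In particular, $M(T)$ vanishes unless the realized cost equals $V(t,x)$.

{\rm(b)} $\bar\sigma(s)^\top p(s)=0$, and $\bar\sigma(s)^\top q(s)$ is symmetric.

{\rm(c)} $\langle H_u(s,\bar X(s),\bar u(s),M(s),p(s),q(s)),v\rangle\ge0$ for all $v\in T_U(\bar u(s))$.

{\rm(d)} Put $\Gamma=(\bar\sigma^+)^\top\bar\sigma^\top q\,\bar\sigma^+$. For all $u\in U$ with $\Ran\sigma(s,\bar X(s),u)\subseteq\Ran\bar\sigma(s)$,
\[
\bar G(s):=G(s,\bar X(s),\bar u(s),M(s),p(s),\Gamma(s))\le G(s,\bar X(s),u,M(s),p(s),\Gamma(s)).
\]

{\rm(e)} On $\{M(s)>0\}$ we have $(-\bar G(s),p(s))\in M(s)\,\partial V(s,\bar X(s))$.

\noindent If $U$ is regular, then also
\begin{equation}\label{nontriv}
|p(t)|\le C\,\E\Big[M(T)|\bar h_x|+\int_t^TM|\bar f_x|ds\Big].
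\end{equation}
\end{mythm}

\begin{Remark}
(1) If $0\in\mathcal Z$, the zero triple has all these properties. The theorem therefore has content when $V(t,\cdot)$ has a nonzero Fr\'echet subgradient at $x$, or when $0\notin\partial_xV(t,x)$.

(2) If $\bar\sigma(s)$ has rank $n-1$ and $p(s)\ne0$, the range condition in (d) is equivalent to $\sigma(s,\bar X(s),u)^\top p(s)=0$. Then $\bar u(s)$ minimizes $G$ over all control values whose noise is orthogonal to $p(s)$. This is the minimization in the Bellman equation of the target problem.

(3) Where $V$ is continuously differentiable and $M>0$, (e) reads $p=MV_x$ and $MV_t+\bar G=0$. Thus (e) is the counterpart for $\mu=\infty$ of the first-order relations in space and time of \cite{DS26}.
\end{Remark}

For target problems the principle is nontrivial at almost every point of almost every level set.

\begin{mycor}
Let Assumptions 1, 2 and 3 hold, with $f=0$ and $U$ regular, and fix $t<T$. For a.e.\ $y\in\R$ and $\mathcal H^{n-1}$-a.e.\ $x$ with $V(t,x)=y$, every control with $h(X(T))\le y$ a.s.\ has an adjoint triple satisfying {\rm(a)--(e)}, with $p(t)=V_x(t,x)\neq0$ and $\E M(T)>0$.
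\end{mycor}

\begin{proof}
Such a control is optimal. By Rademacher's theorem and the coarea formula, the set where $V_x(t,\cdot)$ vanishes or fails to exist meets almost every level set in an $\mathcal H^{n-1}$-null set. Apply Theorem \ref{main} with $\zeta=V_x(t,x)$ and use \eqref{nontriv}.
\end{proof}

\section{Some examples}

In all three examples $f=0$.

\medskip\noindent{\bf Example 5.1} (Mean curvature flow). Let $d=n\ge2$, let $U$ be the unit sphere, and let $b=0$ and $\sigma(u)=I-uu^\top$. Up to a scaling of time, this is the control model of mean curvature flow in \cite{ST03}; see also \cite{BCQ01}. The control has $n-1$ degrees of freedom, while $\sigma$ has $n^2$ entries. Assumption 2 holds with $u'=\pm\nu$, since $\min_\pm|u\mp\nu|\le\sqrt2|\sigma(u)\nu|$. Let $h$ satisfy Assumptions 1 and 3, let $\bar u$ be optimal, and let $0\ne\zeta\in D_x^{1,-}V(t,x)$.

The adjoint process is a martingale starting at $\zeta$. By optional stopping, with positive probability it never vanishes. Before its first zero put $\nu=p/|p|$. By (b), $\bar u=\pm\nu$ and $v^\top q\nu=0$ for $v\perp\nu$. By (c), $v^\top q\nu+\nu^\top qv=0$ for $v\perp\nu$. Hence $q=|p|(A+\lambda\nu\nu^\top)$ with $A$ symmetric and $A\nu=0$. It\^o's formula gives
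\[
d\bar X=(I-\nu\nu^\top)dW,\qquad d\nu=A\,dW-\tfrac12|A|^2\nu\,ds,\qquad\nu(t)=\zeta/|\zeta|,
\]
and $\nu(T)=\bar h_x/|\bar h_x|$ on the event that $p$ never vanishes. So, until $p$ vanishes, the optimal control is up to sign a martingale on the sphere. No smoothness of the flow has been assumed.

\medskip\noindent{\bf Example 5.2} (The rate $\mu^{-1/3}$ is optimal). Let $n=d=1$, $T=2$, $U=[-1,1]\times[0,1]$, $h(x)=\cos x$, and
\[
dX=a(s)u_1ds+u_2dW,\qquad X(0)=0,
\]
where $a\ge0$ is smooth, vanishes on $[0,1]$ and has integral $\pi/2$. Assumptions 1, 2 and 3 hold.

For any control, $\int u_2dW$ is a Brownian motion run for a time at most $2$. So it stays in $[-\epsilon,\epsilon]$ with positive probability, and then $|X(2)|\le\pi/2+\epsilon$. Hence $V(0,0)\ge0$.

Now take $u_2=1$ until $\tau=1\wedge\inf\{s:|W(s)|=\ell\}$ and $u_2=0$ afterwards, and let $u_1$ be the sign of $X(1)$ on $[1,2]$. Then $h(X(2))=-\sin|W(\tau)|$. For $\ell=\mu^{-1/3}\le1$,
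\[
\E e^{\mu h(X(2))}\le e^{-\mu\sin\ell}+\PP\Big(\sup_{[0,1]}|W|<\ell\Big)
\le e^{-\mu\ell/2}+\frac4\pi e^{-\pi^2/(8\ell^2)}\le3e^{-\mu^{2/3}/2}.
\]
Therefore $V(0,0)-V_\mu(0,0)\ge\frac12\mu^{-1/3}-\mu^{-1}\log3$.

\medskip\noindent{\bf Example 5.3} (A H\"older bound in Assumption 2 is not enough). Fix $\gamma\in(0,1)$. Let $\mathsf c$ be the $\gamma$-H\"older Cantor function of the symmetric Cantor set of dimension $\gamma$ in $[0,1]$, extended by zero to $[-1,0]$. Put $\mathsf k(z)=(1-z^2)(1+\mathsf c(z))$. Let $n=2$, $d=1$, $\sigma(u)=(u_1,u_2)^\top$, $b(u)=(0,u_3)^\top$, and
\[
U=\big\{u\in\R^3:\ \max(|u_1|,|u_2|)=1,\ u_3=\mathsf k(u_1u_2)\mathbf 1_{\{|u_1|=1\}}\big\}.
\]
This is the graph of a $\gamma$-H\"older function over the boundary of a square. Radial projection from that boundary to the unit circle is bi-Lipschitz. So \eqref{EB} holds with $L|\sigma^\top\nu|^\gamma$ in place of $L|\sigma^\top\nu|$.

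Let $\psi:\R\to(-1,1)$ solve $\psi'=2\mathsf k(\psi)$ with $\psi(0)=0$, and put $h(x)=\arctan\big(x_2-\int_0^{x_1}\psi\big)$. Assumptions 1 and 3 hold. For any control, $Y=X_2-\int_0^{X_1}\psi$ satisfies
\[
dY=b_Yds+\sigma_YdW,\qquad b_Y=u_3-u_1^2\,\mathsf k(\psi(X_1)),\qquad\sigma_Y=u_2-\psi(X_1)u_1.
\]
If $|u_1|=1$, then $b_Y=\mathsf k(u_1u_2)-\mathsf k(\psi)$ and $|\sigma_Y|=|u_1u_2-\psi|$. Otherwise $|b_Y|\le4(1-|\psi|)\le4|\sigma_Y|$. So for every $\epsilon>0$ there is $\lambda>0$ with $|b_Y|\le\epsilon+\frac\lambda2\sigma_Y^2$. Then $e^{\lambda(Y(s)+\epsilon s)}$ is a submartingale, and letting $\epsilon\to0$ gives $\esssup Y(T)\ge Y(t)$. The control
\[
\bar u=\big(1,\psi(\bar X_1),\mathsf k(\psi(\bar X_1))\big),\qquad \bar X_1=x_1+W-W(t),
\]
keeps $Y$ constant. Hence it is optimal, and $V(t,\cdot)=h$ is of class $C^2$ with nonvanishing gradient.

Take $t=0$ and $x=0$. Suppose that an adjoint triple satisfies $p(0)\ne0$ and $\bar\sigma^\top p=0$. By continuity, $p_1+\psi(W)p_2=0$ for all $s$, so $p_2(0)\ne0$. Up to a positive stopping time, $\psi(W)=-p_1/p_2$ is then a semimartingale whose finite variation part is absolutely continuous.

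By the It\^o--Tanaka formula, this part equals $\frac12\int L_s^a\,\psi''(da)$, where $L^a_s$ is Brownian local time. The absolutely continuous part of $\psi''$ contributes an absolutely continuous process. The singular part $\mathsf m=2(1-\psi^2)\,d(\mathsf c\circ\psi)$ is a positive measure whose support is Lebesgue-null and contains $0$. So $\int L_s^a\,\mathsf m(da)$ is positive for every $s>0$, and increases only on the null set $\{s:W(s)\in\operatorname{supp}\mathsf m\}$. This is a contradiction, and the conclusion of Theorem \ref{main} fails.

\section{Concluding remarks}

Under Assumptions 1--3, the MP and its relation to the DPP persist at infinite risk aversion. The density of the tilted measure is replaced by a supermartingale, and the quadratic penalty on the noise by the constraint $\bar\sigma^\top p=0$.

Several questions are left open. We do not prove that optimal controls exist, nor that $M$ can be chosen to be a martingale. Condition (d) does not compare $\bar u$ with controls that add noise outside $\Ran\bar\sigma$. It would also be useful to remove the boundedness of $b$ and $\sigma$, and the condition on $f$ in \eqref{EB}.

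\appendix
\section{Appendix}

Assumptions 1 and 2 hold throughout. Assumption 3 is used only in Section \ref{proofmain}.

\subsection{An upper envelope of the value function}

In this subsection, controls and stopping times refer to $\{\F^0_s\}$. Let $\mathcal W$ be the class of bounded continuous functions $w$ on $[0,T]\times\R^n$ with the following property. For every stopping time $\tau\le T$ and every $\F^0_\tau$-measurable $\xi$, there is a control whose trajectory from $(\tau,\xi)$ satisfies
\[
\int_\tau^Tf\,ds+h(X(T))\le w(\tau,\xi)\quad\text{a.s.}
\]
This class contains the constant $L(1+T)$ and is stable under minima. Put $\hat V=\inf\mathcal W$. Conditioning on the path of $W$ up to time $t$ shows that $V\le\hat V$. So $\hat V$ is bounded and upper semicontinuous. We write
\[
\mathcal L^u\phi=\phi_s+\langle b(\cdot,u),\phi_x\rangle+\tfrac12\tr\big(\sigma(\cdot,u)^\top\phi_{xx}\,\sigma(\cdot,u)\big).
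\]

\begin{mylem}\label{perron}
We have $\hat V(T,\cdot)=h$. For $r<T$ the following hold.

{\rm(i)} Suppose that $\phi$ is smooth, $\hat V-\phi$ has a local maximum at $(r,y)$, and $\phi_x(r,y)\ne0$. Then $\mathcal L^u\phi(r,y)+f(r,y,u)\ge0$ for all $u$ with $\sigma(r,y,u)^\top\phi_x(r,y)=0$.

{\rm(ii)} Suppose that $\Lambda,\Lambda'\ge0$ and that, near $(r,y)$,
\[
\hat V(s,x)\le\hat V(r,y)+a(s-r)+\Lambda'(s-r)^2+\Lambda|x-y|^2.
\]
Then $a+f(r,y,u)+\Lambda L^2\ge0$ for all $u\in U$.
\end{mylem}

\begin{proof}
Let $O$ be bounded and open. Call a smooth function $\phi$ a \emph{barrier} on $O$ if for every $z_0\in O$ there are a Lipschitz unit vector field $\nu$ near $z_0$ and $u_0\in U$ such that $\phi_x$ is a scalar multiple of $\nu$ near $z_0$, and
\[
\sigma(z_0,u_0)^\top\nu(z_0)=0,\qquad\mathcal L^{u_0}\phi(z_0)+f(z_0,u_0)<0.
\]

\emph{Step 1. Steering along a barrier.} We show that from every $(\tau,\xi)\in O$ some control makes $\phi(s,X(s))+\int_\tau^sf$ nonincreasing up to $\tau_O$, the minimum of $T$ and the exit time from $O$.

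Given $z_0$, choose $\eta>0$ and a neighbourhood $\mathcal B\subset O$ of $z_0$ that is the product of a closed interval and a closed ball. Take them so small that on $\mathcal B$ we have $\mathcal L^u\phi+f<0$ for $|u-u_0|\le2\eta$, and $L|\sigma(\cdot,u_0)^\top\nu|\le\eta$. For $z\in\mathcal B$ put
\[
\mathcal N(z)=\{u\in U:\sigma(z,u)^\top\nu(z)=0\},
\]
and extend $\mathcal N$ to all $z$ by projection onto $\mathcal B$. By Assumption 2, these compact sets are nonempty and within distance $\eta$ of $u_0$. In the Hausdorff metric they are continuous in $z$ and Lipschitz in $x$, with some constant $L'$.

Suppose that $(\tau,\xi)$ is interior to $\mathcal B$ and $\tau<T$. Put $X^0\equiv\xi$ and $u^{-1}\equiv u_0$. For $j\ge0$, let $u^j(s)$ be a measurably chosen point of $\mathcal N(s,X^j(s))$ nearest to $u^{j-1}(s)$, and put
\[
X^{j+1}=\xi+\int_\tau^\cdot b(s,X^j,u^j)ds+\int_\tau^\cdot\sigma(s,X^j,u^j)dW.
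\]
Then $|u^j-u^{j-1}|\le L'|X^j-X^{j-1}|$ for $j\ge1$. By the usual Picard estimates, $\sum_{j\ge1}|X^j-X^{j-1}|$ converges uniformly a.s.\ to a continuous adapted process $Y$ with $Y(\tau)=0$. The limit $(X,u)$ solves the state equation, with $u\in\mathcal N(s,X)$ and $|u-u_0|\le\eta+L'Y$. Until $L'Y$ reaches $\eta$ or $(s,X)$ leaves $\mathcal B$, the process $\phi(s,X)+\int f$ has no martingale part and a negative drift.

The interiors of countably many sets $\mathcal B$ cover $O$. So a control that has the required property up to a stopping time $\vartheta\le\tau_O$ can be strictly prolonged on $\{\vartheta<\tau_O\}$. Choose successive prolongations, with end times $\vartheta_j$, such that $\E\vartheta_{j+1}$ is within $1/j$ of the supremum over all prolongations of the $j$th one. By continuity, the limit has the required property up to $\lim\vartheta_j$. It cannot be prolonged, so $\lim\vartheta_j=\tau_O$.

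\emph{Step 2. Comparison with a barrier.} Suppose that $\phi$ is a barrier on $O$, that $\hat V\le\phi$ on $\partial O$, and that $h(x)\le\phi(T,x)$ whenever $(T,x)\in O$. We claim that $\hat V\le\phi$ on $O$.

Let $\epsilon>0$. By compactness and stability under minima, some $w\in\mathcal W$ satisfies $w<\phi+\epsilon$ on $\partial O$. Let $w'=w\wedge(\phi+\epsilon)$ on $O$ and $w'=w$ elsewhere. This function is continuous. On the event $\{w'(\tau,\xi)<w(\tau,\xi)\}$, use Step 1 up to $\tau_O$ and then a control given by $w$. On its complement, use a control given by $w$ from the start. This shows that $w'\in\mathcal W$, and the claim follows.

\emph{Step 3. Choice of barriers.} Suppose that (i) fails for some $u$. Add $(s-r)^2+|x-y|^4$ and a constant to $\phi$, so that the maximum is strict and equal to $0$. Take $\nu=\phi_x/|\phi_x|$. By Assumption 2, at each point near $(r,y)$ there is a control value near $u$ with $\sigma^\top\nu=0$. So $\phi$ is a barrier on a small ball about $(r,y)$. Step 2, applied to $\phi-\epsilon$ with $\epsilon$ small, gives a contradiction.

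For the other two claims, let $\chi$ be a smooth function on $[0,\infty)$ that vanishes near $0$ and satisfies $0\le\chi'\le1$. It can be taken uniformly as close to the identity as we wish. Put $\psi(x)=\chi(|x-y|^2)$. Use the field $\nu=(x-y)/|x-y|$ at points with $x\ne y$, and a constant field at points with $x=y$. For any $u$, the value $u'$ of Assumption 2 satisfies
\begin{equation}\label{radial}
\mathcal L^{u'}\psi\le L^2+2L|x-y|,\qquad f(\cdot,u')\le f(\cdot,u).
\end{equation}
If (ii) fails, increase $\Lambda$ and $\Lambda'$ slightly, so that it still fails and the assumed bound is strict away from $(r,y)$. By \eqref{radial}, the function $\hat V(r,y)+a(s-r)+\Lambda'(s-r)^2+\Lambda\psi-\epsilon$ is a barrier on a small ball that does not depend on $\chi$. It dominates $\hat V$ on the boundary if $\epsilon$ is small and $\chi$ is close to the identity. This contradicts Step 2.

Finally, let $\phi=h(y)+\epsilon+\Lambda\psi+\Lambda'(T-s)$ on $O=[0,T]\times\{|x-y|<1\}$. Choose $\Lambda$ large and then $\chi$ close to the identity, so that $\phi\ge h$ at time $T$ and $\phi\ge\hat V$ on $\partial O$. For large $\Lambda'$, \eqref{radial} shows that $\phi$ is a barrier. Hence $\hat V(T,y)\le h(y)+\epsilon$, while $\hat V(T,y)\ge V(T,y)=h(y)$.
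\end{proof}

\subsection{An estimate for approximate trajectories}

The next definition says when a cost rate $F$, a drift $B$ and a diffusion matrix $S$ are almost available to the controller.

\begin{mydef}\label{admissible}
A triple $(F,B,S)\in\R\times\R^n\times\R^{n\times d}$ is \emph{$(\kappa,\rho)$-admissible} at $(s,x)$ if there are finitely many $(\lambda_i,u_i,A_i)\in[0,\infty)\times U\times\R^{d\times d}$, and $\theta\in\R^d$, $\varpi\in\R^n$, $\ell\in\R$, such that
\begin{gather}
\sum\lambda_i\le2,\qquad\sum\lambda_iA_iA_i^\top=I,\qquad|\theta|\le1,\qquad F\ge\ell+\sum\lambda_if(s,x,u_i),\label{ad1}\\
\Big|B-S\theta-\varpi-\sum\lambda_ib(s,x,u_i)\Big|^2+\sum\lambda_i|SA_i-\sigma(s,x,u_i)|^2\le\kappa^2,\label{ad2}\\
\ell+\Big(1-\sum\lambda_i\Big)a+\langle\varpi,\zeta\rangle\ge0\quad\text{for all }(a,\zeta)\in\mathcal G_\rho\hat V(s,x).\label{ad3}
\end{gather}
\end{mydef}

The $(\lambda_i,u_i,A_i)$ mix control values, and $\theta$ corresponds to a change of measure. Condition \eqref{ad3} allows an artificial displacement in time and space at the price $\ell$. The triple $c(s,x,u)$ is $(0,\rho)$-admissible for every $\rho$: take a single term with $\lambda=1$, $A=I$, and $\theta,\varpi,\ell$ equal to zero.

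For a progressive process $g$ on $[t,T]$, put
\[
\|g\|_*^2=\sup_{s\in[t,T]}\Big\|\E\Big[\int_s^T|g|^2dr\,\Big|\,\F_s^t\Big]\Big\|_\infty.
\]

\begin{mylem}\label{tube}
There is a constant $K$, depending only on $L$ and $T$, with the following property. Let $0<\delta\le1$, and let $dX=B\,ds+S\,dW$ be an It\^o process on $[t,T]$. Let $F$ and $\kappa$ be progressive, with $F$ bounded and $\|\kappa\|_*\le\delta$. Suppose that $(F,B,S)(s)$ is $(\kappa(s),K\delta)$-admissible at $(s,X(s))$ for a.e.\ $(s,\omega)$. Put $\hat V^\delta(s,x)=\max_{|y-x|\le K\delta}\hat V(s,y)$. Then, for $\mu>0$, $s\in[t,T)$ and every stopping time $\tau$ with values in $[s,T]$,
\begin{equation}\label{tubemu}
\hat V(s,X(s))\le\frac1\mu\log\E\Big[\exp\Big\{\mu\int_s^\tau F\,dr+\mu\hat V^\delta(\tau,X(\tau))\Big\}\Big|\F_s^t\Big]+K\delta+\frac K{\mu\delta^2}.
\end{equation}
In particular,
\begin{equation}\label{tubeinf}
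\hat V(t,X(t))\le\esssup\Big\{\int_t^\tau F\,dr+\hat V^\delta(\tau,X(\tau))\Big\}+K\delta.
\end{equation}
\end{mylem}

\begin{proof}
The idea is to surround $X$ by a ball of random radius $\sqrt R$ and to follow a weighted maximum of $e^{\mu\hat V}$ over this ball. In Steps 1--3, constants depend only on $L$.

\emph{Step 1. A differential inequality.} Let $k\ge3$ and $C_0\ge1$ be constants, to be fixed in Step 3. Fix $\iota>0$. For $\varepsilon>0$ and $(s,x,R)\in\R\times\R^n\times(0,\infty)$ put
\[
w(s,x,R)=\max_{(r,y)\in[0,T]\times\R^n}e^{\mu\hat V(r,y)-(s-r)^2/\varepsilon}\,\big(R-|y-x|^2\big)_+^k.
\]
This function is positive. It is locally semiconvex, being the maximum of a family that is locally bounded in $C^2$. By Alexandrov's theorem it has a second-order expansion almost everywhere.

Fix $(s,x,R)$ with $0\le s\le T-\iota$ and $R\ge\delta^2$. Fix a triple $(F,B,S)$ that is $(\kappa,3\sqrt R)$-admissible at $(s,x)$, and $\alpha\in\R$, $\beta\in\R^d$ with
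\begin{equation}\label{radius}
\alpha\ge C_0\big(R+\kappa^2+|\beta|^2/R\big).
\end{equation}
Let $\Sigma=\binom{S}{\beta^\top}$, let $\nabla^2$ denote the Hessian in $(x,R)$, and put
\[
\mathcal Aw=w_s+\langle B,w_x\rangle+\alpha w_R+\tfrac12\tr(\Sigma^\top\nabla^2w\,\Sigma).
\]
We claim that for all small $\varepsilon$, uniformly in these fixed quantities,
\begin{equation}\label{subsol}
\mathcal Aw+\big(\mu F+6L\mu\sqrt R+C_0/R\big)w\ge0\quad\text{a.e.\ in the ball of radius $\varepsilon$ about }(s,x,R).
\end{equation}
The coefficients in \eqref{subsol} are constant.

Let $(s',x',R')$ be a point of this ball at which $w$ has a second-order expansion, and let $(r,y)$ be a maximizer there. Comparison with the candidate $(s,x')$ gives $(s'-r)^2\le2\mu\varepsilon\|\hat V\|_\infty+\varepsilon^2$. So for small $\varepsilon$,
\begin{equation}\label{close}
\begin{gathered}
r<T,\qquad|r-s|\le\sqrt R,\qquad|y-x|\le2\sqrt R,\qquad R/2\le R'\le3R/2,\\
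\sup_{u\in U}|c(r,y,u)-c(s,x,u)|\le3L\sqrt R.
\end{gathered}
\end{equation}
Put $v=\log w$, $e=y-x'$, $\dd=R'-|e|^2>0$ and $\gamma=\beta+2S^\top e$. At $(s',x',R')$,
\[
v_s=-2(s'-r)/\varepsilon,\qquad v_x=2ke/\dd,\qquad v_R=k/\dd.
\]
Let $\Theta(\tilde x,\tilde R,\tilde y)=v(s',\tilde x,\tilde R)-k\log(\tilde R-|\tilde y-\tilde x|^2)$. By the definition of $w$,
\begin{equation}\label{touch}
\mu\hat V(\tilde r,\tilde y)\le(s'-\tilde r)^2/\varepsilon+\Theta(\tilde x,\tilde R,\tilde y),
\end{equation}
with equality at $(\tilde r,\tilde x,\tilde R,\tilde y)=(r,x',R',y)$. Hence, at this point, the gradient of $\Theta$ in $(\tilde x,\tilde R)$ vanishes and its Hessian in $(\tilde x,\tilde R)$ is nonnegative. Also $(v_s,v_x)/\mu\in D^{1,+}\hat V(r,y)$, so \eqref{ad3} gives
\begin{equation}\label{first}
\mu\ell+\Big(1-\sum\lambda_i\Big)v_s+\langle\varpi,v_x\rangle\ge0.
\end{equation}

\emph{Step 2. Use of Lemma \ref{perron}.} If $e\ne0$, put $\nu=e/|e|$ and let $u_i'$ be given by Assumption 2 at $(r,y,u_i,\nu)$. If $e=0$, put $u_i'=u_i$. Write $(f_i',b_i',\sigma_i')=c(r,y,u_i')$. Put $E_i=|\sigma_i'-SA_i|^2$ if $e\ne0$, and $E_i=L^2+|SA_i|^2$ if $e=0$. We show that
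\begin{equation}\label{second}
v_s+\mu f_i'+\langle b_i',v_x\rangle+\tfrac12\tr(A_i^\top\Sigma^\top\nabla^2v\,\Sigma A_i)+\frac{k|A_i^\top\gamma|^2}{2\dd^2}+\frac{kE_i}{\dd}\ge0.
\end{equation}

Let $\Theta''$ be the full Hessian of $\Theta$, and suppose first that $e\ne0$. Since $\sigma_i'^\top e=0$, the last three terms of \eqref{second} add up to $\frac12\tr(\Psi^\top\Theta''\Psi)$, where $\Psi=\binom{\Sigma A_i}{\sigma_i'}$. With the orthogonal projection $\Pi=(\sigma_i')^+\sigma_i'$, this trace is the sum of the corresponding traces for $\Psi\Pi$ and $\Psi(I-\Pi)$. The latter is nonnegative, because the last block of $\Psi(I-\Pi)$ vanishes. For the former, substitute
\[
(\tilde x,\tilde R)=(x',R')+\Sigma A_i(\sigma_i')^+(\tilde y-y)
\]
in \eqref{touch}, and call the right-hand side $\mu\phi(\tilde r,\tilde y)$. At $(r,y)$ we have
\[
\mu\phi_s=v_s,\qquad\mu\phi_x=v_x,\qquad\mu\tr(\sigma_i'^\top\phi_{xx}\sigma_i')=\tr(\Pi\Psi^\top\Theta''\Psi\Pi).
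\]
Apply Lemma \ref{perron}(i) to the second-order Taylor polynomial of $\phi$ plus $\eta|\tilde y-y|^2$, and let $\eta\downarrow0$. This gives \eqref{second}.

If $e=0$, then $v_x=0$. Lemma \ref{perron}(ii), applied to \eqref{touch} with $(\tilde x,\tilde R)=(x',R')$, gives $v_s+\mu f_i'+kL^2/\dd\ge0$. Adding the inequality $\frac12\tr(\Psi^\top\Theta''\Psi)\ge0$ for $\Psi=\binom{\Sigma A_i}{0}$ yields \eqref{second} again.

\emph{Step 3. Proof of \eqref{subsol}.} Multiply \eqref{second} by $\lambda_i$, sum over $i$ and add \eqref{first}. Note that $\mathcal Aw/w=\mathcal Av+k^2|\gamma|^2/(2\dd^2)$. Moreover $\ell+\sum\lambda_if_i'\le F+6L\sqrt R$, by \eqref{EB}, \eqref{ad1} and \eqref{close}. Since $\sum\lambda_iA_iA_i^\top=I$, we obtain
\[
\frac{\mathcal Aw}w+\mu F+6L\mu\sqrt R\ge\frac k\dd\,\mathcal I,\qquad
\mathcal I:=\alpha+\frac{k-1}{2\dd}|\gamma|^2+2\Big\langle e,B-\varpi-\sum\lambda_ib_i'\Big\rangle-\sum\lambda_iE_i.
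\]
If $e\neq0$, then \eqref{EB}, \eqref{ad2} and \eqref{close} give
\[
\sum\lambda_i|u_i'-u_i|^2\le L^2\sum\lambda_i|\sigma(r,y,u_i)^\top\nu|^2\le C\big(R+\kappa^2+|S^\top\nu|^2\big).
\]
By the Lipschitz property, $\sum\lambda_iE_i$ and $|B-S\theta-\varpi-\sum\lambda_ib_i'|^2$ obey bounds of the same form. Also $|\langle e,S\theta\rangle|\le|e||S^\top\nu|$, and both $|e|^2$ and $\dd$ are at most $3R/2$. Hence
\[
\mathcal I\ge\alpha+\frac{k-1}{3R}|\gamma|^2-C\big(R+\kappa^2+|S^\top\nu|^2\big).
\]

Suppose that $|e|^2\ge R/4$. Then
\[
|S^\top\nu|^2=\frac{|\gamma-\beta|^2}{4|e|^2}\le\frac{2(|\gamma|^2+|\beta|^2)}R.
\]
So $\mathcal I\ge0$ by \eqref{radius}, once $k$ and $C_0$ are large enough. We fix $k$ in this way.

Suppose that $|e|^2<R/4$. Then $\dd\ge R/4$, and $|S|^2=\sum\lambda_i|SA_i|^2\le2\kappa^2+4L^2$. Whether or not $e=0$, we get $\mathcal I\ge\alpha-C(R+\kappa^2+1)\ge-C$ for large $C_0$. So $k\mathcal I/\dd\ge-4kC/R$. A final increase of $C_0$ proves \eqref{subsol}.

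\emph{Step 4. The radius process.} We return to the processes in the statement. Put
\[
N(s)=1+\delta^{-2}\,\E\Big[\int_s^T\kappa^2dr\Big|\F_s^t\Big]\in[1,2],\qquad
R(s)=8C_0^2\delta^2e^{C_0s}N(s)^{-1/(2C_0)}.
\]
Then $4C_0^2\delta^2\le R\le8C_0^2e^{C_0T}\delta^2$. We take $K$ so large that $3\sqrt R\le K\delta$. By martingale representation and It\^o's formula, $dR=\alpha\,ds+\beta^\top dW$ with
\[
\alpha=C_0R+\frac{R\kappa^2}{2C_0\delta^2N}+\Big(C_0+\frac12\Big)\frac{|\beta|^2}R.
\]
So \eqref{radius} holds.

\emph{Step 5. Conclusion.} The singular part of the Hessian of a semiconvex function is nonnegative. So \eqref{subsol} holds in the sense of distributions. Let $w^\varepsilon$ be the convolution of $w$ with a smooth probability density supported in the ball of radius $\varepsilon$. Then $w^\varepsilon$ satisfies the inequality in \eqref{subsol} at the centre $(s,x,R)$. By It\^o's formula,
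\[
\exp\Big\{\int_t^s\big(\mu F+6L\mu\sqrt R+C_0/R\big)dr\Big\}\,w^\varepsilon(s,X(s),R(s))
\]
is a local submartingale on $[t,T-\iota]$. It is bounded, uniformly in $\varepsilon$, and so is a submartingale. For $\sqrt R\le K\delta$, the definition of $w$ and the upper semicontinuity of $\hat V$ give
\[
R^ke^{\mu\hat V(s,x)}\le\liminf_{\varepsilon\to0}w^\varepsilon(s,x,R)\le\limsup_{\varepsilon\to0}w^\varepsilon(s,x,R)\le R^ke^{\mu\hat V^\delta(s,x)}.
\]
Apply optional stopping between $s$ and $\tau\wedge(T-\iota)$. Let $\varepsilon\to0$ and then $\iota\to0$, using Fatou's lemma for bounded variables and the upper semicontinuity of $\hat V^\delta$. After taking logarithms, the bounds on $R$ give \eqref{tubemu} for $K$ large enough. Letting $\mu\to\infty$ gives \eqref{tubeinf}.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}

\begin{proof}
Apply \eqref{tubemu} to a trajectory of \eqref{state}, with $(F,B,S)=c(s,X,u)$, $\kappa=0$, $\tau=T$ and $\delta=\mu^{-1/3}$. Since $\hat V^\delta(T,\cdot)\le h+LK\delta$, we get
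\begin{equation}\label{cond}
\hat V(s,X(s))\le\frac1\mu\log\E\Big[\exp\Big\{\mu\int_s^Tf\,dr+\mu h(X(T))\Big\}\Big|\F_s^t\Big]+C\mu^{-1/3}.
\end{equation}
For $s=t$ this gives $\hat V\le V_\mu+C\mu^{-1/3}$. Since $V_\mu\le V\le\hat V$, we obtain (i) and $V=\hat V$.

Each $V_\mu$ is continuous, by the standard theory \cite[Chapter 4]{YZ99} with $\int f$ as an additional state variable. So $V$ is continuous by (i). Next apply \eqref{tubeinf} to $X+x'-x$, with $F=f(s,X,u)+L|x'-x|$, $\kappa=L|x'-x|$, $\delta=\kappa\sqrt T$ and $\tau=T$. For $x'$ near $x$ this gives $V(t,x')\le J(t,x;u)+C|x'-x|$, and (ii) follows.

The first inequality in \eqref{DPP} follows from \eqref{tubeinf} as $\delta\to0$. Letting $\mu\to\infty$ in \eqref{cond} gives $\int_t^sf\,dr+V(s,X(s))\le J(t,x;u)$ a.s. By continuity this holds for all $s$ simultaneously, which proves the second inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

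\begin{proof}
For either choice, $\mathcal Z$ is compact and convex, and
\begin{equation}\label{dini}
\min_{\zeta\in\mathcal Z}\langle\zeta,\xi\rangle\le\liminf_{\epsilon\downarrow0}\frac{V(t,x+\epsilon\xi)-V(t,x)}\epsilon\quad\text{for all }\xi\in\R^n.
\end{equation}

\emph{Step 1. A countable family of variations.} A variation is a bounded progressive process with values in $\R\times\R^n\times\R^{n\times d}$. We use four kinds. Two of them rely on Castaing's theorem: a measurable map with nonempty closed values has a sequence of measurable selections that is dense at every point \cite[Chapter 8]{AF90}. In both cases the values are zero sets of a Carath\'eodory function on a compact set, so the map is measurable.

(V1) Take a dense sequence of progressive selections of $T_U(\bar u)\cap\{|v|\le1\}$. For each such $v$,
\[
\sup\big\{\dist(u+\lambda v,U)/\lambda:\ u\in U,\ |u-\bar u|<\rho,\ 0<\lambda<\rho\big\}\to0\quad\text{as }\rho\downarrow0.
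\]
By Egorov's theorem, the convergence is uniform on progressive sets $\mathcal E_l$ whose complements have $ds\times d\PP$-measure at most $1/l$. We use the variations $\bar c_u\,(v\mathbf 1_{\mathcal E_l})$.

(V2) We use $(0,\bar\sigma\theta,\bar\sigma \mathsf J)$, for rational $\theta\in\R^d$ and rational antisymmetric $\mathsf J\in\R^{d\times d}$.

(V3) For each integer $l\ge d$, take a dense sequence of progressive selections of
\[
\{(u,A)\in U\times\R^{d\times d}:\ \sigma(s,\bar X,u)=\bar\sigma A,\ |A|\le l\},
\]
a set that contains $(\bar u,I)$. We use $\big(f(s,\bar X,u)-\bar f,\ b(s,\bar X,u)-\bar b,\ \frac12\bar\sigma(AA^\top-I)\big)$.

(V4) For $\varpi_0\in\{-1,0,1\}$, rational $\varpi\in\R^n$ and rational $\rho>0$, put
\[
\ell(s)=\sup\big\{-a\varpi_0-\langle\zeta,\varpi\rangle:\ (a,\zeta)\in\mathcal G_\rho V(s,\bar X(s))\big\}.
\]
A continuous function has supergradients on a dense set, so $\ell>-\infty$. The process $\ell$ is progressive, being a lower semicontinuous function of $(s,\bar X(s))$. For $l\in\mathbb N$ we use
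\[
\mathbf 1_{\{|\ell|\le l\}}\big(\ell-\varpi_0\bar f,\ \varpi-\varpi_0\bar b,\ -\tfrac12\varpi_0\bar\sigma\big).
\]

Enumerate all these variations as $z_1,z_2,\dots$, and put $\Omega_N=\{\sup_s\Delta(s)<1/N\}$.

\emph{Step 2. A variational inequality.} Let $(\dot F,\dot B,\dot S)=\sum_{j\le N}a_jz_j$, with bounded progressive $a_j\ge0$. Let $\xi$ be a bounded It\^o process with
\begin{equation}\label{lin}
d\xi=(\bar b_x\xi+\dot B)ds+(\bar\sigma_x\xi+\dot S+g)dW,\qquad\|g\|_*<\infty,
\end{equation}
and put $\mathcal Y=\langle\bar h_x,\xi(T)\rangle+\int_t^T(\langle\bar f_x,\xi\rangle+\dot F)ds$. We claim that $\PP(\Omega_N)>0$ and
\begin{equation}\label{varineq}
\min_{\zeta\in\mathcal Z}\langle\zeta,\xi(t)\rangle\le\esssup_{\Omega_N}\mathcal Y+K_1\|g\|_*,
\end{equation}
where $K_1$ depends only on $L$ and $T$.

Below, $o(\cdot)$ and $O(\cdot)$ are uniform in $(s,\omega)$. Let $v$, $(\theta,\mathsf J)$ and $(\ell,\varpi_0,\varpi)$ now denote the sums of the data of the variations of kinds (V1), (V2) and (V4), weighted by the $a_j$ and by their indicators. Let $(a_i,u_i,A_i)$, $i\ge1$, be the weights and data of those of kind (V3). Adding the terms of kind (V1) one at a time, and projecting onto $U$ each time, we find $u_0\in U$ with $u_0=\bar u+\epsilon v+o(\epsilon)$. With $X^\epsilon=\bar X+\epsilon\xi$,
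\[
c(s,X^\epsilon,u_0)=\bar c+\epsilon(\bar c_x\xi+\bar c_uv)+o(\epsilon).
\]
Put $\lambda_i=\epsilon a_i$ for $i\ge1$, $\lambda_0=1-\epsilon\varpi_0-\sum_{i\ge1}\lambda_i$ and $A_0=I$. Let
\[
Q=\Big(\sum_{i\ge0}\lambda_iA_iA_i^\top\Big)^{1/2}e^{\epsilon\mathsf J}
=I+\epsilon\Big(\mathsf J-\frac{\varpi_0}2I+\frac12\sum_{i\ge1}a_i(A_iA_i^\top-I)\Big)+O(\epsilon^2).
\]
The matrices $\tilde A_i=Q^{-1}A_i$ satisfy $\sum_{i\ge0}\lambda_i\tilde A_i\tilde A_i^\top=I$. Put $(F^\epsilon,B^\epsilon,S^\epsilon)=\bar c+\epsilon\bar c_x\xi+\epsilon(\dot F,\dot B,\dot S)$. Then
\begin{align*}
F^\epsilon&=\epsilon\ell+\sum_{i\ge0}\lambda_if(s,X^\epsilon,u_i)+o(\epsilon),\\
B^\epsilon&=S^\epsilon(\epsilon\theta)+\epsilon\varpi+\sum_{i\ge0}\lambda_ib(s,X^\epsilon,u_i)+o(\epsilon),\\
S^\epsilon&=\sigma(s,X^\epsilon,u_0)Q+o(\epsilon).
\end{align*}
So $S^\epsilon\tilde A_i-\sigma(s,X^\epsilon,u_i)$ is $o(\epsilon)$ for $i=0$. For $i\ge1$ it is $O(\epsilon)$, because $\sigma(s,\bar X,u_i)=\bar\sigma A_i$, and its weight $\lambda_i$ is $O(\epsilon)$.

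Consequently there are numbers $0<\eta_\epsilon=o(\epsilon)$ such that the triple $(F^\epsilon+\eta_\epsilon,B^\epsilon,S^\epsilon+\epsilon g)$ satisfies \eqref{ad1} and \eqref{ad2} at $(s,X^\epsilon)$, with $\kappa=\eta_\epsilon+2\epsilon|g|$ and the data $(\lambda_i,u_i,\tilde A_i)$, $\epsilon\theta$, $\epsilon\varpi$, $\epsilon\ell$. Put $\delta=\eta_\epsilon\sqrt T+2\epsilon\|g\|_*$. For small $\epsilon$, the number $\epsilon\|\xi\|_\infty+K\delta$ is smaller than each of the finitely many radii used in (V4). Since $1-\sum\lambda_i=\epsilon\varpi_0$, condition \eqref{ad3} then holds with $\rho=K\delta$.

Apply \eqref{tubeinf} to $X^\epsilon$, with $\tau=T\wedge\inf\{s:\Delta(s)\ge1/N\}$. As $V$ is Lipschitz in $x$,
\[
V(t,x+\epsilon\xi(t))\le\esssup\Big\{\int_t^\tau F^\epsilon ds+V(\tau,X^\epsilon(\tau))\Big\}+K_1\epsilon\|g\|_*+o(\epsilon).
\]
Off $\Omega_N$, the expression in braces equals $V(t,x)-1/N+O(\epsilon)$. This forces $\PP(\Omega_N)>0$. On $\Omega_N$ we have $\tau=T$, and the expression is at most $V(t,x)+\epsilon\mathcal Y+o(\epsilon)$. Together with \eqref{dini}, this proves \eqref{varineq}.

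\emph{Step 3. Approximate multipliers.} Let $\mathcal D_N$ be the convex set of triples $(\zeta,\Xi,q)$ such that:
\begin{itemize}
\item $\zeta\in\mathcal Z$;
\item $\Xi\in L^2(\F_T^t)$ is nonnegative, has mean one and vanishes off $\Omega_N$;
\item $q$ is progressive and square integrable, and $\E(\int_t^T|q|^2ds)^{1/2}\le K_1$.
\end{itemize}
For such a triple put $M(s)=\E[\Xi|\F_s^t]$. Let $p$ solve the differential equation in \eqref{adj} \emph{forward} from $p(t)=\zeta$. Then $\pi=(M,p,q)$ depends linearly on $(\zeta,\Xi,q)$. We claim that
\[
\mathcal R_N:=\E|p(T)-\Xi\bar h_x|+\sum_{j\le N}\E\int_t^T\langle\pi,z_j\rangle^-ds
\]
has infimum $0$ over $\mathcal D_N$.

Suppose not. Consider all vectors $\big(p(T)-\Xi\bar h_x,\ (\beta_j-\langle\pi,z_j\rangle)_{j\le N}\big)$, where $(\zeta,\Xi,q)\in\mathcal D_N$ and the $\beta_j\ge0$ are progressive and integrable. They form a convex subset of a product of $L^1$ spaces, and its closure does not contain $0$. By the Hahn--Banach theorem there are a bounded $\F_T^t$-measurable $\xi_T$, bounded progressive $a_j$, and $c_0>0$ such that
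\[
\E\langle\xi_T,p(T)-\Xi\bar h_x\rangle+\sum_{j\le N}\E\int_t^Ta_j(\beta_j-\langle\pi,z_j\rangle)ds\ge c_0
\]
on this set. Since the $\beta_j\ge0$ are arbitrary, $a_j\ge0$.

Put $(\dot F,\dot B,\dot S)=\sum a_jz_j$, and solve the linear backward equation
\[
d\xi=(\bar b_x\xi+\dot B)ds+Z\,dW,\qquad\xi(T)=\xi_T.
\]
Its data are bounded and its drift does not involve $Z$. So $\xi$ is bounded, by Gronwall's lemma, and $\|Z\|_*<\infty$, by It\^o's formula for $|\xi|^2$. Thus \eqref{lin} holds with $g=Z-\bar\sigma_x\xi-\dot S$. It\^o's formula gives
\[
\E\langle p(T),\xi_T\rangle=\langle\zeta,\xi(t)\rangle+\E\int_t^T\big(\langle p,\dot B\rangle+\langle q,\dot S+g\rangle-M\langle\bar f_x,\xi\rangle\big)ds.
\]
With $\beta_j=0$, the separating inequality therefore becomes
\begin{equation}\label{sep}
\langle\zeta,\xi(t)\rangle-\E[\Xi\mathcal Y]+\E\int_t^T\langle q,g\rangle ds\ge c_0\quad\text{for all }(\zeta,\Xi,q)\in\mathcal D_N.
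\end{equation}

Let $A\in\F_s^t$ have positive probability, and put $\mathsf g^2=\E[\mathbf 1_A\int_s^T|g|^2dr]/\PP(A)$. If $\mathsf g>0$, take
\[
q=-\frac{K_1}{\mathsf g\,\PP(A)}\mathbf 1_A\mathbf 1_{(s,T]}\,g.
\]
By the Cauchy--Schwarz inequality this $q$ is allowed in $\mathcal D_N$, and $\E\int\langle q,g\rangle ds=-K_1\mathsf g$. The supremum of $\mathsf g$ over $s$ and $A$ is $\|g\|_*$. Varying $\zeta$, $\Xi$ and $q$ separately in \eqref{sep}, we obtain
\[
\min_{\zeta\in\mathcal Z}\langle\zeta,\xi(t)\rangle-\esssup_{\Omega_N}\mathcal Y-K_1\|g\|_*\ge c_0.
\]
This contradicts \eqref{varineq}, and the claim is proved.

\emph{Step 4. Passage to the limit.} Choose $(\zeta^N,\Xi^N,q^N)\in\mathcal D_N$ with $\mathcal R_N\le1/N$. The sets $\mathcal D_N$ decrease, and the functionals $\mathcal R_N$ are convex and increase with $N$. So convex combinations of the tails of this sequence have the same properties. Apply Lemma \ref{komlos} first on $\Omega$ and then on $[t,T]\times\Omega$. We may thus assume that
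\[
\zeta^N\to\zeta\in\mathcal Z,\qquad\Xi^N\to\Xi\ \text{ and }\ \int_t^T|q^N-q|^2ds\to0\ \text{ a.s.},\qquad M^N\to\tilde M\ \text{ a.e.}
\]
Here $q$ is progressive, and $\E(\int|q|^2ds)^{1/2}\le K_1$ by Fatou's lemma.

The times $s$ at which $M^N(s)$ converges a.s.\ form a set of full measure that contains $t$ and $T$. On this set the limits form a nonnegative supermartingale, again by Fatou's lemma. Let $M$ be its right-continuous regularization. Then $M(t)\le1$ and $M(T)=\Xi$. Also $M=\tilde M$ a.e., because the monotone function $\E\tilde M(s)$ has at most countably many jumps.

By the maximal inequality, $\sup_sM^N(s)$ is bounded in probability. Hence $\int|M^N-M|ds\to0$ in probability. Moreover $\int q^NdW\to\int q\,dW$ uniformly in probability. By Gronwall's lemma, $p^N$ converges uniformly in probability to the solution $p$ of the forward equation with data $(\zeta,M,q)$. The Burkholder--Davis--Gundy inequality gives $\E\sup|p|<\infty$. Since $\mathcal R_N\to0$, we have $p(T)=M(T)\bar h_x$. So $(M,p,q)$ is an adjoint triple, and
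\begin{equation}\label{allvar}
\langle(M,p,q),z_j\rangle\ge0\quad\text{a.e., for every }j.
\end{equation}

\emph{Step 5. Proof of (a)--(e).} We have $M^N(s)=0$ on $\{\Delta(s)\ge1/N\}$. So $M\Delta=0$ for a.e.\ $s$ and for $s=T$, and then for all $s$ by right-continuity.

For the variations (V1), \eqref{allvar} gives (c). For (V2) it gives $\langle\bar\sigma^\top p,\theta\rangle+\langle\bar\sigma^\top q,\mathsf J\rangle=0$, which is (b).

The symmetric matrix $\bar\sigma^\top q$ has its range in $\Ran\bar\sigma^\top$. Hence $\bar\sigma^\top\Gamma\bar\sigma=\bar\sigma^\top q$. If $\sigma(s,\bar X,u)=\bar\sigma A$, it follows that
\[
\langle q,\bar\sigma AA^\top\rangle=\tr\big(\sigma(s,\bar X,u)^\top\Gamma\sigma(s,\bar X,u)\big).
\]
Such an $A$ exists exactly when the range condition in (d) holds. So (V3) gives (d). We also see that $\bar G=M\bar f+\langle p,\bar b\rangle+\frac12\langle q,\bar\sigma\rangle$.

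For (V4), \eqref{allvar} reads
\begin{equation}\label{support}
\varpi_0\bar G-\langle p,\varpi\rangle\le M\ell\quad\text{whenever }\ell<\infty.
\end{equation}
By Theorem \ref{rate}(ii), the space components of the elements of $\mathcal G_\rho V$ are bounded by $C$. Taking $\varpi_0=0$ therefore gives $|p|\le CM$ a.e. This extends to all $s$ by right-continuity and the terminal condition, which completes (a).

The same bound shows that, for fixed $\varpi_0$, the number $\ell$ is either infinite for all $\varpi$ or Lipschitz in $\varpi$. By density and homogeneity, \eqref{support} holds for all $(\varpi_0,\varpi)\in\R\times\R^n$. Now $\ell$ is the support function of $\mathcal G_\rho V(s,\bar X(s))$ at $-(\varpi_0,\varpi)$. So on $\{M>0\}$ we have $(-\bar G,p)/M\in\overline{\rm co}\,\mathcal G_\rho V(s,\bar X(s))$ for every rational $\rho>0$. This is (e).

\emph{Step 6. Proof of \eqref{nontriv}.} Let $U$ be regular. Fix $(s,\omega)$ at which (b) and (c) hold and $p\ne0$. Put $\nu=p/|p|$ and $q^\perp=(I-\nu\nu^\top)q$. Since $\bar\sigma^\top\nu=0$, Assumption 2 at $(s,\bar X+\epsilon\nu,\bar u,\nu)$ gives $u_\epsilon\in U$ with $|u_\epsilon-\bar u|\le L^2\epsilon$. Let $v$ be a limit point of $(u_\epsilon-\bar u)/\epsilon$. Then
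\[
v\in T_U(\bar u),\qquad|v|\le L^2,\qquad(\bar\sigma_x\nu+\bar\sigma_uv)^\top\nu=0,\qquad\langle\bar f_u,v\rangle\le0.
\]
By (c), $-\langle q,\bar\sigma_uv\rangle\le C|p|$. Hence
\[
\langle q,\bar\sigma_x\nu\rangle=\langle q^\perp,\bar\sigma_x\nu+\bar\sigma_uv\rangle-\langle q,\bar\sigma_uv\rangle\le C(|q^\perp|+|p|).
\]
Let $\varphi=(|p|^2+\eta)^{1/2}$ with $\eta>0$. Where $p\neq0$, the drift of $\varphi$ is at least
\[
\frac{|q^\perp|^2}{2\varphi}-C|q^\perp|-C\varphi-M|\bar f_x|\ge-C\varphi-M|\bar f_x|.
\]
Where $p=0$, it is nonnegative. The local martingale part of $\varphi$ is a martingale, because $\E(\int|q|^2ds)^{1/2}<\infty$. Therefore
\[
\varphi(t)\le e^{CT}\,\E\Big[\varphi(T)+\int_t^TM|\bar f_x|ds\Big],
\]
and \eqref{nontriv} follows as $\eta\to0$.
\end{proof}

\end{document}
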